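# A Sharp Proximal Threshold for Parallel Local Updates over Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much proximal damping is needed when $K$ parties, each holding different features, perform an unlimited number of local updates in parallel. Liu et al. added such a term to FedBCD and observed that it helps, but did not analyze it. We show that the exact threshold for convex $L$-smooth losses is

$$\mu>\Big(\frac12-\frac1K\Big)L .$$

In particular, any positive weight suffices for two parties. Above the threshold, for every sufficiently large number $Q$ of local updates, $R$ rounds with batch size $S$ reach a squared stationarity error of $\mathcal O(1/R+1/S)$. Nonsmooth local regularizers are allowed. We also find the exact threshold for strongly convex losses and, when $K\ge6$, for nonconvex ones. Just above the convex threshold the loss can increase, so sufficient-decrease arguments cannot reach it. Finally, we give a strongly convex two-party problem on which FedBCD converges for $Q=1$ and for all large $Q$, but cycles for an intermediate $Q$.

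## 1 Introduction

When organizations record different attributes of the same users, each can update only its own block of a joint model. Communication is expensive, so they prefer to do much local work between exchanges. In the parallel algorithm FedBCD-p of Liu et al. [1], every party takes $Q$ gradient steps while treating the other blocks as frozen. Several parties may then correct the same error, and their combined update may overshoot.

The analysis in [1] prevents this by taking a step size of order $1/Q$. The experiments use another remedy. After observing that FedBCD-p deteriorates for large $Q$, the authors add a proximal term of weight $\mu=0.1$ to each local problem and call the method FedPBCD-p. This raises a question: *how large must $\mu$ be before the parties can keep working locally for as long as they like?*

The standard descent argument gives $\mu>L/2$ for convex losses. Feature-partitioned learning usually involves very few parties, and for them this requirement is far from necessary. In this paper we prove three results.

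1. For losses with curvature in $[\ell,L]$, the method converges for all large $Q$ when $\mu$ exceeds
$$\mu^\star=\Big(\frac12-\frac1K\Big)L-\Big(1-\frac1K\Big)\ell. \tag{1}$$
An extra condition is needed only for nonconvex losses with three to five parties (Theorem 1).
2. The threshold cannot be lowered. In the convex case, no proof that the loss decreases in every round can go below $(1-1/K)^2L/2$, which is strictly larger (Theorem 2).
3. For two parties the restriction to large $Q$ is necessary, and our bound on $Q$ is tight up to a logarithm (Theorem 3).

| Convex losses | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| Standard sufficient condition | $L/2$ | $L/2$ | $L/2$ |
| Barrier for monotone descent | $L/8$ | $2L/9$ | $9L/32$ |
| Exact threshold | $0$ | $L/6$ | $L/4$ |

## 2 Related Work

The proximal term in [1] comes from FedProx [2], which treats sample-partitioned data. Later feature-partitioned methods add compression [3] and heterogeneous local optimizers [4]. The guarantee of [3], like that of [1], requires a step size of order $1/Q$.

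With exact local solves, FedPBCD-p is the regularized nonlinear Jacobi method [5]. Its convergence is proved in [6, 7] for weights large enough to give sufficient decrease. The descent inequality used in parallel successive convex approximation [8, 9] gives $\mu>L/2-\ell$, which is the limit of (1) as $K\to\infty$. Large proximal weights are also required by the nonconvex Jacobi scheme of [10].

When the blocks are coupled through a *quadratic*, the constant (1) follows from classical matrix splitting, as recalled in Section 4. Related constants appear for Jacobi splittings of the augmented Lagrangian [11, 12]. CoCoA [13] obtains quadratic coupling by replacing the loss with an upper model. Here the parties minimize the actual loss. To our knowledge, the sharp threshold was not known for nonquadratic coupling.

Our potential function couples two consecutive iterates. For $K=2$ this idea is borrowed from the energy functions of synchronous neural networks [14, 15]. For $K\ge3$ we add a correction that measures disagreement between the parties. Building potentials from the interpolation inequality for smooth convex functions follows [16, 17]. Theorem 3 uses the known fact that gradient trajectories of convex functions can spiral [18].

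## 3 Problem Definition

Party $k\in[K]$, where $K\ge2$, owns $\theta_k\in\mathbb R^{d_k}$. With $\Theta=[\theta_1;\dots;\theta_K]$, the training problem is

$$\min_\Theta\ \mathcal L(\Theta)=F(\Theta)+\sum_{k=1}^K\gamma_k(\theta_k),\qquad F(\Theta)=\frac1N\sum_{i=1}^N f(\Theta;\mathcal D_i).$$

Each $\gamma_k$ is proper, closed and convex. A smooth regularizer may instead be included in $F$. We assume $\mathcal L^\star=\inf\mathcal L>-\infty$ and $\mathcal L(\Theta^0)<\infty$. We write $F_{\mathcal S}$ for the loss on a mini-batch $\mathcal S$, and $[\Theta_{-k},u]$ for $\Theta$ with its $k$th block replaced by $u$.

A differentiable function $F$ has *curvature in $[\ell,L]$* if $F-\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex. We take $-L\le\ell<L$. The case $\ell=0$ gives convex $L$-smooth functions, and $\ell=-L$ gives all $L$-smooth functions.

## 4 The FedPBCD-p Algorithm

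> **Algorithm 1: FedPBCD-p.** For rounds $t=0,1,\dots$:
>
> 1. Sample a mini-batch $\mathcal S$ and exchange the intermediate results at $\Theta^t$.
> 2. In parallel, each party $k$ sets $u^0=\theta_k^t$ and computes, for $q=0,\dots,Q-1$,
> $$u^{q+1}=\operatorname{prox}_{\eta\gamma_k}\Big(u^q-\eta\nabla_kF_{\mathcal S}([\Theta^t_{-k},u^q])-\eta\mu(u^q-\theta_k^t)\Big).$$
> 3. Each party sets $\theta_k^{t+1}=u^Q$.

For $\gamma_k=0$ this is the method of [1], and $\mu=0$ then gives FedBCD-p. As in the convergence analysis of [1], a party can re-evaluate its partial gradient after changing its own block. Throughout, we assume

$$\mu\ge0,\qquad \omega:=\mu+\ell>0,\qquad 0<\eta\le1/\Lambda,\quad\text{where }\Lambda:=L+\mu .$$

The local problems are therefore strongly convex, and $Q=\infty$ denotes their exact solution.

To see where (1) comes from, take a full batch, $\gamma_k=0$, and a quadratic $F$ whose Hessian $A$ has block-diagonal part $D$. One round is $\Theta\mapsto\Theta-P\nabla F(\Theta)$ with $P^{-1}\succeq D+\mu I$. It decreases $F$ if $2(D+\mu I)\succ A$. Since $D-\ell I\succeq(A-\ell I)/K$, this holds when $\mu>\mu^\star$. For a general loss, the parties evaluate their gradients at different points and there is no common matrix $A$.

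## 5 Convergence Analysis

**Assumptions**

**A1: Curvature.** The loss $F$ and every $F_{\mathcal S}$ have curvature in $[\ell,L]$.

**A2: Sampling.** Mini-batches of size $S$ are drawn independently across rounds. For all $\Theta$ and $k$, $\mathbb E\|\nabla_kF_{\mathcal S}(\Theta)-\nabla_kF(\Theta)\|^2\le\sigma_k^2/S$. We put $\sigma^2=\sum_k\sigma_k^2$.

**Theorem 1.** *Assume A1 and A2. Suppose either that $K=2$, or that $K\ge3$ and*

$$\mu>\mu^\star,\qquad \omega\ge\frac{L-\ell}{2K}. \tag{2}$$

*Let $\alpha=\omega^2/(8\Lambda)$ if $K=2$, and $\alpha=(1-2/K)(\mu-\mu^\star)$ otherwise. For every*

$$\frac1{\eta\omega}\log\frac{36}{\eta\alpha}\ \le\ Q\ \le\ \infty \tag{3}$$

*and every $R\ge1$, Algorithm 1 satisfies*

$$\frac1R\sum_{t=1}^{R}\mathbb E\operatorname{dist}^2\big(0,\partial\mathcal L(\Theta^t)\big)\le\frac{64\Lambda^2\big(\mathcal L(\Theta^0)-\mathcal L^\star\big)}{\alpha R}+\frac{146\,\Lambda^4}{\alpha^2\omega^2}\,\frac{\sigma^2}{S}. \tag{4}$$

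For smooth objectives the distance is $\|\nabla\mathcal L(\Theta^t)\|$. The proofs are in the Supplementary Materials.

*Remark 1.* The second condition in (2) follows from the first if $\ell\ge0$ or $K\ge6$. Indeed,
$$\mu^\star+\ell=\frac{K-2}{2K}(L-\ell)+\frac\ell2,\qquad \ell\ge-\frac{L-\ell}{2}.$$
Thus general $L$-smooth losses with $K\ge6$ need only $\mu>(\frac32-\frac2K)L$. Plain FedBCD-p with $K\ge3$ converges for all large $Q$ on strongly convex losses with $L/\ell<2(K-1)/(K-2)$. Theorem 2 shows that both constants are sharp.

*Remark 2.* There is no upper limit on $\eta Q$. For convex losses with $K\ge3$ and $\eta=1/\Lambda$, we have $\eta\omega\ge1/7$. Condition (3) then asks for at most $7\log(36\Lambda/\alpha)$ local updates.

*Remark 3.* With full batches and $\ell>0$, convergence is linear. Let $\delta_t=\mathcal L(\Theta^t)-\mathcal L^\star$. Applying (4) from round $t$ and using strong convexity gives $\sum_{j>t}\delta_j\le C\delta_t$ with $C=32\Lambda^2/(\alpha\ell)$. Hence the tail sums contract by $C/(1+C)$ per round.

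*Remark 4.* For two parties, a small $\mu$ does not worsen the rate if the output is chosen properly. Let $p_k^t=[\Theta^t_{-k},\theta_k^{t+1}]$ be the model that party $k$ sees after its local work. For $K=2$, $\ell=0$, $\gamma_k=0$, $Q=\infty$ and full batches, every $\mu>0$ gives

$$\sum_{t\ge0}\big(\|\nabla F(p_1^t)\|^2+\|\nabla F(p_2^t)\|^2\big)\le4(L+\mu)\big(\mathcal L(\Theta^0)-\mathcal L^\star\big). \tag{5}$$

*Remark 5.* Consider full-batch training of a linear model whose scalar loss has curvature in $[0,b]$ and whose local data matrices $X_k$ have full column rank. In the variables $(X_k^{\mathsf T}X_k/N)^{1/2}\theta_k$, the loss is $Kb$-smooth. With exact local solves, the penalty $\frac\mu{2N}\|X_k(\theta_k-\theta_k^t)\|^2$ therefore works for every $\mu>(K-2)b/2$. For logistic regression this is $\mu>(K-2)/8$, regardless of the correlations between parties.

## 6 Instability Analysis

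The examples in this section use full batches and $\gamma_k=0$.

**Theorem 2.**

*(a) Let $\mu<\mu^\star$. For every sufficiently large $Q$, including $Q=\infty$, there is a loss with curvature in $[\ell,L]$, bounded below, on which Algorithm 1 alternates between two nonstationary points. If $\ell\ge0$, there is also a convex quadratic on which the loss grows geometrically. At $\mu=\mu^\star$, the alternating example exists for $Q=\infty$.*

*(b) Let $0<\mu<(1-1/K)^2L/2$. There is a convex $L$-smooth loss, bounded below, that strictly increases in the first round for all sufficiently large $Q$.*

So for large $Q$, quadratics determine the threshold for all convex losses. On quadratics, $\mu>\mu^\star$ even suffices for every $Q$, by Section 4. That stronger statement fails for general convex losses.

**Theorem 3.** *Fix $\eta\in(0,1/3]$ and $b\ge0$. For arbitrarily small $\lambda>0$ there is a two-party linear model, with four samples, two features per party, a smooth convex loss and ridge weight $\lambda$, that has the following properties. With $\ell=\lambda$ and $\mu=b\lambda$, we have $\Lambda\le3$, and:*

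1. *For some $Q=\Theta(1/(\eta\omega))$, Algorithm 1 has an orbit of period two. From an open set of initial points, its iterates stay bounded away from the unique minimizer.*
2. *With the same $\eta$ and $\mu$, it converges from every initial point for $Q=1$ and for all sufficiently large $Q$.*

*Remark 6.* The case $b=0$ is FedBCD-p itself. The theorem shows that, for $K=2$, only the logarithmic factor in (3) can be improved. The construction uses a very large $Q$, and we do not claim that it explains the experiments of [1].

## 7 Conclusions and Future Work

We determined the proximal weight needed for unlimited parallel local work. It is $(1/2-1/K)L$ for convex losses. Formula (1) is also exact for strongly convex losses, and for nonconvex losses with at least six parties. These results concern stability and do not give a better worst-case rate than synchronous SGD.

Two cases remain open. For nonconvex losses with three to five parties, we do not know whether the second condition in (2) is needed. For $K\ge3$, we do not know whether an intermediate $Q$ can fail above the threshold.

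---

# Supplementary Materials

## A Proof of Theorem 1

**Notations.** Put $\beta=L-\ell$, $m=K-2$ and $\nu=\mu+\ell/2=(\mu+\omega)/2$. Then

$$\Lambda=\omega+\beta,\qquad \mu-\mu^\star=\nu-\frac{m\beta}{2K},\qquad 0<\alpha\le\Lambda. \tag{6}$$

Write $\mathcal L=h+r$, where

$$h=F-\tfrac\ell2\|\cdot\|^2,\qquad r=\textstyle\sum_k\gamma_k+\tfrac\ell2\|\cdot\|^2,$$

and let $r_t=r(\Theta^t)$. The function $h$ is convex and $\beta$-smooth. By [19, Theorem 2.1.5], for all $x,y$,

$$h(x)-h(y)\le\langle\nabla h(x),x-y\rangle-\frac1{2\beta}\|\nabla h(x)-\nabla h(y)\|^2. \tag{7}$$

Completing the square gives, for every vector $w$,

$$h(x)-h(y)\le\langle\nabla h(x),x-y\rangle-\langle\nabla h(x)-\nabla h(y),w\rangle+\frac\beta2\|w\|^2. \tag{8}$$

Let $\Delta^t=\Theta^{t+1}-\Theta^t$ and $d_t=\|\Delta^t\|$. We identify a block with the full vector obtained by padding it with zeros, so that $p_k^t=\Theta^t+\Delta_k^t$. Define $G^t$ and $H^t$ blockwise by

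$$G_k^t=\nabla_kh(p_k^t),\qquad H_k^t=\frac1{K-1}\sum_{j\ne k}\nabla_kh(p_j^t).$$

Thus $G_k^t$ is evaluated at the model seen by party $k$, and $H_k^t$ at the models seen by the others. Put $e^t=H^t-G^t$ and $E_t=-\langle e^t,\Delta^t\rangle$. Then

$$\sum_k\nabla h(p_k^t)=KG^t+(K-1)e^t. \tag{9}$$

Our potential function is

$$W_t=\sum_{k=1}^K\Big(\mathcal L(p_k^t)+\frac\mu2\|\Delta_k^t\|^2\Big)-\frac{(K-1)(K-2)}{K}E_t .$$

With $\Phi_t=\sum_kh(p_k^t)$, separability of $r$ gives

$$W_t=\Phi_t+(K-1)r_t+r_{t+1}+\frac\mu2d_t^2-\frac{(K-1)m}{K}E_t. \tag{10}$$

The first lemma controls the errors from sampling and from finite $Q$. The second is deterministic.

**Lemma 1 (Local accuracy).** *There are $v_k^t\in\partial\gamma_k(\theta_k^{t+1})$ and random vectors $\xi^t$ with $\mathbb E\|\xi^t\|^2\le\sigma^2/S$ such that the residuals*

$$\varepsilon_k^t=\nabla_kF(p_k^t)+\mu\Delta_k^t+v_k^t$$

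*satisfy $n_t:=\|\varepsilon^t\|\le\frac\alpha6d_t+\frac\Lambda\omega\|\xi^t\|$.*

**Lemma 2 (Potential).** *For every $t\ge0$:*

*(i) $W_{t+1}\le W_t-K\alpha d_t^2+(K-1)n_td_t+n_{t+1}(d_t+d_{t+1})$;*

*(ii) $W_t\ge K\mathcal L^\star+K\alpha d_t^2-(K-2)n_td_t$;*

*(iii) $W_t\le K\mathcal L(\Theta^t)+n_td_t$.*

### A.1 Proof of Lemma 1

Fix $t$ and $k$, and omit $t$. The function

$$\varphi(u)=F_{\mathcal S}([\Theta_{-k},u])+\tfrac\mu2\|u-\theta_k\|^2$$

has curvature in $[\omega,\Lambda]$. Hence $I-\eta\nabla\varphi$ and the local update map are both $(1-\eta\omega)$-Lipschitz.

Let $\hat u$ minimize $\varphi+\gamma_k$, and put $\tau=(1-\eta\omega)^Q$. By (3) and (6), $\tau\le\eta\alpha/36\le1/2$. From $\|u^Q-\hat u\|\le\tau\|u^0-\hat u\|$ we obtain

$$\|u^0-\hat u\|\le2\|\Delta_k\|,\qquad\|u^Q-\hat u\|\le2\tau\|\Delta_k\|,\qquad\|u^1-u^0\|\le4\|\Delta_k\|.$$

For finite $Q$, take $v_k=(u^{Q-1}-u^Q)/\eta-\nabla\varphi(u^{Q-1})\in\partial\gamma_k(u^Q)$. Then

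$$\eta\|\nabla\varphi(u^Q)+v_k\|\le(1-\eta\omega)\|u^Q-u^{Q-1}\|\le\tau\|u^1-u^0\|\le4\tau\|\Delta_k\|.$$

For $Q=\infty$, take $v_k=-\nabla\varphi(\hat u)$.

Let $\bar u$ solve the local problem with $F$ in place of $F_{\mathcal S}$, and set $\xi_k=\nabla_k(F_{\mathcal S}-F)([\Theta_{-k},\bar u])$. Since $\bar u$ does not depend on the current batch, A2 gives $\mathbb E\|\xi_k\|^2\le\sigma_k^2/S$. Also $\xi_k\in\partial(\varphi+\gamma_k)(\bar u)$, so strong convexity gives $\|\hat u-\bar u\|\le\|\xi_k\|/\omega$.

The gradient of $F_{\mathcal S}-F$ is $\beta$-Lipschitz. Therefore

$$\|\varepsilon_k\|\le\frac{4\tau}\eta\|\Delta_k\|+\|\xi_k\|+\beta\Big(2\tau\|\Delta_k\|+\frac{\|\xi_k\|}\omega\Big)\le\frac{6\tau}\eta\|\Delta_k\|+\frac\Lambda\omega\|\xi_k\|,$$

where we used $\beta\le1/\eta$. Since $6\tau/\eta\le\alpha/6$, combining the blocks proves the lemma. ∎

### A.2 Proof of Lemma 2

We omit the index $t$ and mark quantities of round $t+1$ with a prime. Let $s=\Delta+\Delta'=\Theta^{t+2}-\Theta^t$.

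**Step 1: the disagreement term.** Adding (7) to its version with $x$ and $y$ exchanged gives the first inequality below:

$$
\begin{aligned}
(K-1)E&=\sum_{j<k}\langle\nabla h(p_k)-\nabla h(p_j),\Delta_k-\Delta_j\rangle\\
&\ge\frac1\beta\sum_{j<k}\|\nabla h(p_k)-\nabla h(p_j)\|^2\\
&\ge\frac1\beta\sum_k\sum_{j\ne k}\|\nabla_kh(p_k)-\nabla_kh(p_j)\|^2 .
\end{aligned}
$$

Jensen's inequality applied to the inner sum yields

$$E\ge\|e\|^2/\beta\ge0. \tag{11}$$

**Step 2: local optimality.** By definition, $G=\varepsilon-\mu\Delta-\rho$ with $\rho=v+\ell\Theta^{t+1}$. Convexity of the $\gamma_k$ gives, for all $x$,

$$r(x)\ge r_{t+1}+\langle\rho,x-\Theta^{t+1}\rangle+\tfrac\ell2\|x-\Theta^{t+1}\|^2 .$$

Apply this with $x=\Theta^t$, first in round $t$ and then in round $t+1$. Using $2\langle\Delta',s\rangle=\|s\|^2+d'^2-d^2$, we get

$$\langle G,\Delta\rangle\le r_t-r_{t+1}-\nu d^2+nd, \tag{12}$$

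$$\langle G',s\rangle\le r_t-r_{t+2}-\frac\omega2\|s\|^2-\frac\mu2(d'^2-d^2)+n'(d+d'). \tag{13}$$

**Step 3: comparing different parties in consecutive rounds.** Fix $a\in[0,1)$ and let $c=(m+a)/K$. For $j\ne k$, apply (8) with $x=p_k'$, $y=p_j$ and $w=c\Delta$. We have

$$\frac1{K-1}\sum_{j\ne k}(p_k'-p_j)=s_k+\frac m{K-1}(\Delta-\Delta_k).$$

Average over $j\ne k$, sum over $k$, and use (9):

$$\Phi'-\Phi\le\langle G',s\rangle+m\langle G'+e',\Delta\rangle-c\big\langle K(G'-G)+(K-1)(e'-e),\Delta\big\rangle+\frac{K\beta c^2}2d^2 .$$

Now $m-Kc=-a$ and $m-(K-1)c=c-a$. Substituting $\Delta=s-\Delta'$ in the terms containing $G'$ and $e'$ gives

$$
\begin{aligned}
\Phi'-\Phi\le{}&(1-a)\langle G',s\rangle+a\langle G',\Delta'\rangle+(m+a)\langle G,\Delta\rangle\\
&+(c-a)\big(\langle e',s\rangle+E'\big)-(K-1)cE+\frac{K\beta c^2}2d^2 .
\end{aligned}\tag{14}
$$

By (10),

$$W'-W=\Phi'-\Phi+m(r_{t+1}-r_t)+(r_{t+2}-r_t)+\frac\mu2(d'^2-d^2)-\frac{(K-1)m}K(E'-E). \tag{15}$$

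**Step 4: part (i) for $K\ge3$.** Take $a=0$, so that $c=m/K$. Young's inequality and (11) give $\langle e',s\rangle\le mE'+\frac\beta{4m}\|s\|^2$. Hence

$$c\big(\langle e',s\rangle+E'\big)\le(K-1)cE'+\frac\beta{4K}\|s\|^2 .$$

Insert this, (12) and (13) into (14) and (15). The terms in $r$, $E$, $E'$ and $d'^2-d^2$ cancel, leaving

$$W'-W\le-m\Big(\nu-\frac{m\beta}{2K}\Big)d^2-\Big(\frac\omega2-\frac\beta{4K}\Big)\|s\|^2+mnd+n'(d+d').$$

The first term is $-K\alpha d^2$ by (6). The second is nonpositive by (2).

**Step 5: part (i) for $K=2$.** Take $a=\omega/\Lambda$, so that $c=a/2$ and $a\beta=(1-a)\omega$. By (11),

$$-\frac a2\big(\langle e',s\rangle+E'\big)\le\frac{a\beta}8\|s\|^2,\qquad -cE\le0 .$$

Use (13), and use (12) in both rounds. The terms in $r$ cancel again, and

$$
\begin{aligned}
W'-W\le{}&\frac{a\mu}2(d'^2-d^2)-a\nu(d^2+d'^2)+\frac{a^2\beta}4d^2\\
&-\Big(\frac{(1-a)\omega}2-\frac{a\beta}8\Big)\|s\|^2+nd+n'(d+d').
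\end{aligned}
$$

The coefficient of $\|s\|^2$ is $-3a\beta/8$, and that of $d'^2$ is $-a\omega/2$. The coefficient of $d^2$ is

$$-a\mu-\frac{a\omega}2+\frac{a^2\beta}4\le-\frac{a\omega}4=-2\alpha .$$

This proves (i).

**Step 6: part (ii).** Let $z=\Theta^t+\frac{K-1}K\Delta$. Apply (8) with $x=z$, $y=p_k$ and $w=\frac mK\Delta$, and sum over $k$. Since $\sum_k(z-p_k)=m\Delta$, the terms in $\nabla h(z)$ cancel. By (9),

$$Kh(z)\le\Phi+m\langle G,\Delta\rangle-\frac{(K-1)m}KE+\frac{\beta m^2}{2K}d^2 .$$

Convexity of $r-\frac\ell2\|\cdot\|^2$ gives

$$Kr(z)\le r_t+(K-1)r_{t+1}-\frac{\ell(K-1)}{2K}d^2.$$

Add these two inequalities and use (12), (6) and (10):

$$K\mathcal L^\star\le K\mathcal L(z)\le W-\Big(m(\mu-\mu^\star)+\frac{\mu+(K-1)\omega}{2K}\Big)d^2+mnd .$$

For $K\ge3$ the bracket is at least $K\alpha$. For $K=2$ it is at least $\omega/4\ge2\alpha$.

**Step 7: part (iii).** Convexity of $h$ gives $\Phi\le Kh(\Theta^t)+\langle G,\Delta\rangle$. By (10), (11) and (12),

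$$W\le K\mathcal L(\Theta^t)-\frac\omega2d^2+nd. \qquad ∎$$

### A.3 Proof of Theorem 1

Let $\delta_0=\mathcal L(\Theta^0)-\mathcal L^\star$. Write $|d|$, $|n|$ and $|\xi|$ for the Euclidean norms of the sequences $d_t$, $n_t$ and $\|\xi^t\|$ over $0\le t<R$.

Combine Lemma 2(iii) at $t=0$, part (i) for $0\le t\le R-2$, and part (ii) at $t=R-1$. Each product $n_td_t$ has coefficient at most $K$, and each $n_td_{t-1}$ has coefficient one. By Cauchy–Schwarz,

$$K\alpha|d|^2\le K\delta_0+(K+1)|n||d| .$$

Lemma 1 and $(K+1)/K\le3/2$ now give

$$\alpha|d|^2\le\delta_0+\frac\alpha4|d|^2+\frac{3\Lambda}{2\omega}|\xi||d|\le\delta_0+\frac\alpha2|d|^2+\frac{9\Lambda^2}{4\alpha\omega^2}|\xi|^2 .$$

Therefore

$$|d|^2\le\frac{2\delta_0}\alpha+\frac{9\Lambda^2}{2\alpha^2\omega^2}|\xi|^2. \tag{16}$$

The set $\partial\mathcal L(\Theta^{t+1})$ contains

$$\nabla F(\Theta^{t+1})+v^t=\nabla h(\Theta^{t+1})-G^t-\mu\Delta^t+\varepsilon^t .$$

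Both $\nabla h(\Theta^{t+1})$ and $G^t$ are within $\beta d_t$ of $\nabla h(\Theta^t)$; for $G^t$ this is checked block by block. Hence

$$\operatorname{dist}\big(0,\partial\mathcal L(\Theta^{t+1})\big)\le(2\beta+\mu)d_t+n_t\le4\Lambda d_t+\frac\Lambda\omega\|\xi^t\| .$$

The squares of these distances sum to at most $32\Lambda^2|d|^2+2(\Lambda/\omega)^2|\xi|^2$. Insert (16), use $\alpha\le\Lambda$ and $\mathbb E|\xi|^2\le R\sigma^2/S$, and divide by $R$. This gives (4). ∎

### A.4 Proof of (5)

Here $\varepsilon=0$, $r=0$, $h=F$ and $G=-\mu\Delta$. Apply (7) to the pairs $(p_1',p_2)$ and $(p_2',p_1)$. The squared gradient differences add up to $\|G'-H\|^2+\|H'-G\|^2$. Dropping the second of these,

$$W-W'\ge\frac{\|G+G'\|^2}{2\mu}+\frac{\|H-G'\|^2}{2L}\ge\frac{\|G+H\|^2}{2(L+\mu)} .$$

By (11), $\langle G,H\rangle=\|G\|^2+\mu E\ge0$. Hence

$$\|G+H\|^2\ge\|G\|^2+\|H\|^2=\|\nabla F(p_1)\|^2+\|\nabla F(p_2)\|^2 .$$

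Sum over $t$, and use $W_0\le2\mathcal L(\Theta^0)$ and $W_t\ge2\mathcal L^\star$ from Lemma 2. ∎

## B Proof of Theorem 2

Give each party one coordinate.

**(a)** Let $\Pi$ be the orthogonal projection onto the span of the all-ones vector $\mathbf 1$. For $b\in[\max\{\ell,0\},L]$, put

$$F_b(\Theta)=\frac b2\|\Pi\Theta\|^2+\frac\ell2\|\Theta-\Pi\Theta\|^2 .$$

At $\Theta=x\mathbf 1$, every partial derivative equals $bx$. Every local problem has curvature $D_b=\omega+(b-\ell)/K\in(0,\Lambda]$. One round therefore multiplies $x$ by

$$M_b=1-\frac b{D_b}\big(1-(1-\eta D_b)^Q\big).$$

The inequality $\mu<\mu^\star$ is equivalent to $L>2D_L$. It implies $M_L<-1$ for all large $Q$, so $F_L$ gives geometric growth when $\ell\ge0$.

At $b=\max\{\ell,0\}$ we have $M_b\ge0$. By continuity, $M_b=-1$ for some $b>0$. The iterates then alternate between the nonstationary points $\pm\mathbf 1$. If $\mu=\mu^\star$ and $Q=\infty$, take $b=L$.

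If $\ell<0$, we must also make the loss bounded below. The cycle and all its local iterates lie in a ball about the origin, of radius $\varrho$ say. Define $\psi(0)=0$ and $\psi'(t)=\min\{t,(2\varrho-t)_+\}$, and replace the second term of $F_b$ by $\ell\psi(\|\Theta-\Pi\Theta\|)$. The function $\psi(\|\cdot\|)$ is bounded and has curvature in $[-1,1]$. On $\mathbf 1^\perp$ the new term thus has curvature in $[\ell,-\ell]\subseteq[\ell,L]$. The cycle is unchanged.

**(b)** With $x=\sum_k\theta_k$, let

$$F(\Theta)=-\mu x+\frac L{2K}(x-1)_+^2 .$$

This function is convex, $L$-smooth and bounded below. From $\Theta^0=0$, each exact local solution equals $1$. Hence

$$F(\Theta^1)-F(\Theta^0)=-\mu K+\frac{L(K-1)^2}{2K}>0 .$$

By continuity, the inequality persists for all large finite $Q$. ∎

## C Proof of Theorem 3

We make each party's local trajectory turn through half a circle, and stop it as it passes back through the origin.

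**The problem.** In $\mathbb R^2$, define

$$C_1=\{|2u_1+u_2|\le23\},\qquad C_2=\{|3u_2-u_1|\le4\},\qquad C_3=[-1,1]^2 .$$

Note that $C_3\subset C_1\cap C_2$. For a large integer $n$, put $w_j=n^{-2(j-1)}$, $\lambda=n^{-6}$ and

$$F(\theta_1,\theta_2)=\sum_{j=1}^3\frac{w_j}2\operatorname{dist}^2(\theta_1+\theta_2,C_j)+\frac\lambda2\|\Theta\|^2 .$$

Each strip contributes one sample and the square contributes two. After scaling features and labels, all four have the loss $\frac12(|H|-y)_+^2$, where $H$ is the linear prediction.

The function $F$ is even and has curvature in $[\lambda,2+o(1)]$. Its unique minimizer is $0$, and $\Lambda\le3$ for large $n$. For $Q=1$ the algorithm is gradient descent and converges. For large $Q$ it converges by Theorem 1 and strong convexity. This proves part 2.

**Three projections.** Let $v_0=\theta_1+\theta_2$, and let $v_j$ be the projection of $v_{j-1}$ onto $C_j$. At the point $\Theta^\circ$ with $\theta_1=\theta_2=\frac{321}2\mathbf 1$,

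$$v_0=(321,321),\quad v_1=(-55,133),\quad v_2=(-10,-2),\quad v_3=-\mathbf 1 .$$

Here $v_2$ is interior to $C_1$, and both its coordinates are below $-1$. So for all $\Theta$ near $\Theta^\circ$,

$$[v_1,v_2]\subset C_1,\qquad[v_2,v_3]\subset C_1\cap C_2,\qquad v_3=-\mathbf 1. \tag{17}$$

Let $u$ be the local iterate of party 1 plus the frozen block $\theta_2$. Then $u$ follows gradient descent, started at $v_0$, on

$$\sum_j\frac{w_j}2\operatorname{dist}^2(u,C_j)+\frac\omega2\|u-\pi\|^2,\qquad\omega=(1+b)\lambda,\quad\pi=\theta_2+\frac b{1+b}\theta_1 .$$

Its update map $T$ is nonexpansive. At $\Theta^\circ$ we have $\pi=A\mathbf 1$ for some $A>0$ that depends only on $b$. Put $\chi=1/(1+A)$, so that $-\mathbf 1+\chi(\pi+\mathbf 1)=0$ at $\Theta^\circ$.

Choose a closed ball $B$ about $\Theta^\circ$ in the norm $\max\{\|\theta_1\|,\|\theta_2\|\}$, with radius $\varrho$ independent of $n$. Take it so small that $0\notin B$, that (17) holds on $B$, and that

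$$-\mathbf 1+\chi'(\pi+\mathbf 1)\in C_3\quad\text{for all }\Theta\in B,\ \chi'\in[0,3\chi/2]. \tag{18}$$

**A comparison trajectory.** We define $\tilde u^q$, with $\tilde u^0=v_0$, in four phases.

In phase $j\le3$, take $N_j=n^{2j-1}$ gradient steps on the $j$th distance term alone, and replace the last point by $v_j$. These points lie on $[v_{j-1},v_j]$, where the earlier distance terms have zero gradient by (17). The later terms and the quadratic term have gradient $\mathcal O(n^{-2j})$, uniformly on $B$. The final replacement moves the point by $\mathcal O((1-\eta w_j)^{N_j})=\mathcal O(e^{-\eta n})$. The defects $\|\tilde u^{q+1}-T\tilde u^q\|$ in each phase therefore sum to $\mathcal O(1/n)$.

In phase 4, take $N_4=\lceil-\log(1-\chi)/(\eta\omega)\rceil$ steps on the quadratic term alone. After $i$ steps the point is

$$-\mathbf 1+\big(1-(1-\eta\omega)^i\big)(\pi+\mathbf 1).$$

The final coefficient tends to $\chi$ as $n\to\infty$. By (18), this phase stays in $C_3$ for large $n$, so it has no defect.

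Let $Q=N_1+N_2+N_3+N_4$. Then $\eta\omega Q\to-\log(1-\chi)>0$. Since $T$ is nonexpansive, $\|u^Q-\tilde u^Q\|$ is at most the sum of the defects. Uniformly on $B$, one round therefore gives

$$\theta_1^+=-(1-\chi)\mathbf 1-(1-\chi)\theta_2+\frac{\chi b}{1+b}\theta_1+o(1).$$

The same formula holds for party 2 with the indices exchanged.

**The cycle.** The limiting affine map sends $\Theta^\circ$ to $-\Theta^\circ$. In the chosen norm, its Lipschitz constant is at most

$$1-\chi+\frac{\chi b}{1+b}=1-\frac{\chi}{1+b}<1 .$$

For large $n$, the actual round map $\Psi$ therefore sends $B$ into $-B$. Since $F$ is even, $\Psi$ is odd and also sends $-B$ into $B$. Every orbit that starts in $B$ thus stays in $B\cup(-B)$, away from the minimizer.

Finally, $-\Psi$ is a continuous map of $B$ into itself. By Brouwer's theorem it has a fixed point, which is a point of period two for $\Psi$. ∎
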